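\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi_n}
\newcommand{\cd}{\partial_t^{\alpha}}
\newcommand{\dn}{\partial_{\nu_L}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sn}{\sum_{n=1}^{\infty}}
\newcommand{\sj}{\sum_{j=1}^{\infty}}

\begin{document}

\title[Approximate controllability for subdiffusion]
{A short real-variable proof of approximate controllability for subdiffusion
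by Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Fujishiro's theorem: a diffusion equation with a
Caputo derivative of order $0<\al<1$ and a symmetric positive elliptic
operator on a bounded $C^2$ domain is approximately controllable, in any time,
by smooth Dirichlet data on any nonempty open part of the boundary.
An explicit series of exponentials, used as a control, reproduces in the limit
the state of the classical heat equation with constant boundary data at any
prescribed time. Unique continuation for elliptic eigenfunctions then finishes
the proof. No dual system, analytic continuation or asymptotics of
Mittag-Leffler functions is needed. We also deduce Fujishiro's variational
construction of the control.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Throughout, $\Om\subset\R^d$ is a bounded connected open set whose boundary
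$\Ga$ is of class $C^2$, and $\Ga_0$ is a nonempty relatively open subset of
$\Ga$. For $T>0$ and $0<\al<1$ we study the system
\begin{equation}\label{eq:main}
\begin{cases}
 \cd u+\LL u=0 &\text{in }\Om\times(0,T),\\
 u=g &\text{on }\Ga\times(0,T),\\
 u(\cdot,0)=u_0 &\text{in }\Om,
\end{cases}
\end{equation}
where the control $g$ vanishes outside $\Ga_0$ and $\LL$ is the symmetric
elliptic operator described in Section \ref{sec:main}. With
\[
 \om_\beta(t)=\frac{t^{\beta-1}}{\Gamma(\beta)},\qquad
 (f_1*f_2)(t)=\int_0^tf_1(\tau)f_2(t-\tau)\,d\tau,
\]
the Caputo derivative is $\cd y=\om_{1-\al}*y'$. Equation \eqref{eq:main}
models slow diffusion. See Metzler and Klafter \cite{MK} for its origin and
Podlubny \cite{Po} for fractional calculus.

The system is called \emph{approximately controllable} if the final states
$u(\cdot,T)$ form a dense subset of $L^2(\Om)$. For the heat equation this
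property is classical; see Schmidt and Weck \cite{SW}. For \eqref{eq:main} it
was proved by Fujishiro \cite{F}, and our purpose is to simplify the proof.

Fujishiro passes to a backward dual system and extends the normal derivative
of its solution holomorphically in time. He then takes a Laplace transform,
continues it analytically, and separates the eigenspaces by residues.
Arguments of this type also appear in Sakamoto and Yamamoto \cite{SY},
Fujishiro and Yamamoto \cite{FY} and Warma \cite{W}. Jiang, Li, Pauron and
Yamamoto \cite{JLPY} give a version with resolvents, which yields uniqueness
from boundary data for nonsymmetric operators. Pandolfi \cite{Pa} treats the
Laplacian with a class of memory kernels. He derives approximate
controllability from that of the heat equation, and replaces the residues by
an invariant subspace argument. A reduction to the heat equation is also used
by Jiang, Li, Liu and Yamamoto \cite{JLLY} for interior observation. These
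proofs rely on analyticity in time to pass from $(0,T)$ to a half-line.

We avoid that step by writing down controls. Each Fourier mode of
\eqref{eq:main} responds to the boundary data through a probability density
$k_\la$, and
\[
 \int_0^\infty e^{-z^{1/\al}t}k_\la(t)\,dt=\frac{\la}{\la+z}
 =\int_0^\infty e^{-zt}\la e^{-\la t}\,dt,\qquad z>0.
\]
Thus, with time counted backwards from $T$, the input $e^{-z^{1/\al}t}$ acts on
the fractional equation as $e^{-zt}$ acts on the heat equation. We approximate
the indicator function of $(0,s)$ by a series of exponentials $e^{-zt}$ with
large $z$, and replace each $z$ by $z^{1/\al}$. Since $\al<1$, the new series
is negligible for $t\ge T$, however large $s$ is. Hence a state of the heat
equation at any time $s$ is approximately reachable at time $T$, and letting
$s\to\infty$ isolates a single eigenfunction.

The series is the one in Phragm\'en's inversion formula for the Laplace
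transform; see \cite{Ph} and \cite[Section 2.3]{ABHN}, and see Baeumer
\cite{B} for related inversions of convolution operators. The substitution
$p\mapsto p^\al$ is the one behind the subordination principle \cite{Ba}.
To our knowledge, their combination into controls for \eqref{eq:main} is new.
In one space dimension, Li and Yamamoto \cite{LY} proved unique continuation by
a complex-variable method based on the Phragm\'en--Lindel\"of principle.

Besides analytic continuation and residues, our proof of controllability
dispenses with the dual system, fractional integration by parts, the domains of
fractional powers, and the sectorial bounds for Mittag-Leffler functions.
Like \cite{F}, it quotes the classical unique continuation theorem for elliptic
eigenfunctions, which is a necessary condition for the result
(Remark \ref{rem:uc}).

Section \ref{sec:main} contains the notation and the statements.
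Section \ref{sec:rep} derives the solution formula, and
Section \ref{sec:control} constructs the controls. The theorems are proved in
Section \ref{sec:proof}. The appendix, on non-smooth boundary data, serves only
the variational theorem. No result of \cite{F} is assumed.

\section{Main result}\label{sec:main}

Functions are real-valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the
inner product and norm of $L^2(\Om)$, and $\langle\cdot,\cdot\rangle$ for the
inner product of $L^2(\Ga)$. The elements of $C_0^\infty(\Ga_0)$ are the
functions on $\Ga$ with compact support in $\Ga_0$ that extend smoothly to
$\R^d$. They are dense in $L^2(\Ga_0)$. The space
$C_0^\infty(\Ga_0\times(0,T))$ is defined in the same way. As in \cite{F},
\[
 \LL u=-\sum_{i,j=1}^d\partial_i(a_{ij}\partial_ju)+cu,\qquad
 \dn u=\sum_{i,j=1}^da_{ij}\nu_j\partial_iu,
\]
where $a_{ij}=a_{ji}\in C^1(\overline\Om)$, the matrix $(a_{ij})$ is uniformly
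positive definite, $0\le c\in C(\overline\Om)$, and $\nu$ is the outer unit
normal.

Let $L$ be $\LL$ with domain $\DD(L)=H^2(\Om)\cap H^1_0(\Om)$. We quote two
classical facts about it.

\begin{itemize}
\item[(E1)] $L$ is self-adjoint, $L^{-1}:L^2(\Om)\to H^2(\Om)$ is bounded, and
$L^2(\Om)$ has an orthonormal basis $\{\ph\}$ with $L\ph=\la_n\ph$ and
$0<\la_1\le\la_2\le\cdots\to\infty$; see \cite[Chapter 8]{GT}.
\item[(E2)] If $\phi\in\DD(L)$, $L\phi=\mu\phi$ and $\dn\phi=0$ on $\Ga_0$,
then $\phi=0$; see \cite[Corollary 2.2]{SW}. This is weak unique continuation
for elliptic operators with Lipschitz leading coefficients
\cite[Section 17.2]{H}, applied to the zero extension of $\phi$ across a piece
of $\Ga_0$.
\end{itemize}

For $h\in C_0^\infty(\Ga_0)$ with a smooth extension $\tilde h$, put
$\La h=\tilde h-L^{-1}\LL\tilde h$. This is the unique function in $H^2(\Om)$
with $\LL\La h=0$ and trace $h$. Green's formula gives
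\begin{equation}\label{eq:green}
 (\La h,L\phi)=-\langle h,\dn\phi\rangle,\qquad\phi\in\DD(L).
\end{equation}

Write $E_{\al,\beta}(z)=\sum_{m\ge0}z^m/\Gamma(m\al+\beta)$. For $g=0$ and
$u_0\in L^2(\Om)$, the solution of \eqref{eq:main} is
\[
 \tilde u(t)=\sn E_{\al,1}(-\la_nt^\al)(u_0,\ph)\ph,
 \qquad \tilde u\in C([0,T];L^2(\Om));
\]
see \cite[Theorem 2.1]{SY}. For general $g$, the solution is the sum of
$\tilde u$ and the solution with zero initial value, which is constructed in
Section \ref{sec:rep}. The main result is \cite[Theorem 2.1]{F}.

\begin{thm}\label{thm:ac}
Let $\Om$ and $\LL$ be as above, let $0<\al<1$ and $T>0$, and let
$\Ga_0\subset\Ga$ be nonempty and relatively open. For every $u_0\in L^2(\Om)$,
the final states of \eqref{eq:main} satisfy
\[
 \overline{\{u(\cdot,T);\ g\in C_0^\infty(\Ga_0\times(0,T))\}}=L^2(\Om).
\]
\end{thm}

Changing $u_0$ only translates this set. It is therefore enough to show that
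the closed linear subspace
\[
 \RR=\overline{\{u(\cdot,T);\ u_0=0,\ g\in C_0^\infty(\Ga_0\times(0,T))\}}
\]
is all of $L^2(\Om)$.

The companion result \cite[Theorem 2.2]{F} follows from Theorem \ref{thm:ac} by
the variational method of Lions \cite{Li} and Zuazua \cite{Z}. To state it, fix
$\eps>0$, $u_0,u_1\in L^2(\Om)$ and a finite-dimensional subspace
$E\subset L^2(\Om)$ with orthogonal projection $\pi_E$. For $v_0\in L^2(\Om)$
define
\begin{gather}
 K(t)v_0=\sn t^{\al-1}E_{\al,\al}(-\la_nt^\al)(v_0,\ph)\ph,
 \qquad v(t)=K(T-t)v_0,\label{eq:K}\\
 J_\eps(v_0)=\frac12\int_0^T\!\!\int_{\Ga_0}(T-t)^2|\dn v|^2\,d\sigma\,dt
 +\eps\|(I-\pi_E)v_0\|+(v_0,u_1-\tilde u(T)).\notag
\end{gather}
This is the functional of \cite{F}. There $v$ is introduced as the solution of
the dual system, and $(v_0,\tilde u(T))$ is written as
$\int_0^T\om_{1-\al}(t)(v(t),u_0)\,dt$, which is the same number by termwise
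integration. We use only the series \eqref{eq:K}.

\begin{thm}\label{thm:var}
Under the assumptions of Theorem \ref{thm:ac}, $J_\eps$ has exactly one
minimizer $\bar v_0\in L^2(\Om)$. Let $\bar v(t)=K(T-t)\bar v_0$, and let
$g=(T-t)^2\dn\bar v$ on $\Ga_0$ and $g=0$ on $\Ga\setminus\Ga_0$. Then the weak
solution of \eqref{eq:main}, defined by \eqref{eq:weak}, lies in
$C([0,T];L^2(\Om))$ and satisfies
\[
 \|u(\cdot,T)-u_1\|\le\eps,\qquad\pi_Eu(\cdot,T)=\pi_Eu_1.
\]
\end{thm}

\section{Representation of the solution}\label{sec:rep}

For $\la>0$ set
\begin{equation}\label{eq:k}
 k_\la(t)=\sum_{m=1}^\infty(-1)^{m-1}\la^m\om_{m\al}(t)
 =\la t^{\al-1}E_{\al,\al}(-\la t^\al),\qquad t>0.
\end{equation}
The series converges absolutely in $L^1(0,T)$ for every $T$. By
\eqref{eq:green}, the following formula agrees with the one in
\cite[Proposition 3.1]{F}.

\begin{prop}\label{prop:rep}
Let $u_0=0$ and $g\in C_0^\infty(\Ga_0\times(0,T))$. Then \eqref{eq:main} has
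exactly one solution in $C^\infty([0,T];H^2(\Om))$, namely
\begin{equation}\label{eq:rep}
 u(t)=\sn(k_{\la_n}*f_n)(t)\,\ph,\qquad f_n(t)=(\La g(t),\ph).
\end{equation}
\end{prop}

We need one scalar lemma. It is classical (see \cite{Pol} and \cite{Po}), and
we include a proof based on Luchko's extremum principle \cite{Lu}.

\begin{lem}\label{lem:k}
Let $\la>0$. For $f\in C_0^\infty(0,T)$, the function $y=k_\la*f$ is the only
solution in $C^1[0,T]$ of
\begin{equation}\label{eq:ode}
 \cd y+\la y=\la f,\qquad y(0)=0.
\end{equation}
Moreover, $k_\la$ is a probability density on $(0,\infty)$, and
\begin{equation}\label{eq:lap}
 \int_0^\infty e^{-pt}k_\la(t)\,dt=\frac{\la}{\la+p^\al},\qquad p>0.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
Since $\om_\beta*\om_\gamma=\om_{\beta+\gamma}$ and $\om_1=1$, problem
\eqref{eq:ode} is equivalent to $y+\la\om_\al*y=\la\om_\al*f$. The Neumann
series shows that its unique solution is $k_\la*f$, which is smooth.

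Let $f\ge0$. If $y$ had a negative minimum at $t_0\in(0,T]$, integration by
parts would give
\[
 \Gamma(1-\al)\,\cd y(t_0)=\frac{y(t_0)}{t_0^\al}
 +\al\int_0^{t_0}\frac{y(t_0)-y(\tau)}{(t_0-\tau)^{1+\al}}\,d\tau<0,
\]
whereas $\cd y(t_0)=\la(f(t_0)-y(t_0))>0$. Thus $k_\la*f\ge0$. As $f\ge0$ and
$T$ are arbitrary, $k_\la\ge0$.

By \eqref{eq:k}, $k_\la+\la\om_\al*k_\la=\la\om_\al$. Integrate this against
$e^{-pt}$, using Tonelli's theorem and
$\int_0^\infty e^{-pt}\om_\al\,dt=p^{-\al}$. The result is \eqref{eq:lap}, and
$p\downarrow0$ gives $\int_0^\infty k_\la\,dt=1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:rep}]
We have $\La g\in C_0^\infty((0,T);H^2(\Om))$. The equation and the boundary
condition together say that
\begin{equation}\label{eq:lift}
 u=\La g-L^{-1}\cd u.
\end{equation}
So $y_n=(u,\ph)$ must solve \eqref{eq:ode} with $\la=\la_n$ and $f=f_n$. This
forces \eqref{eq:rep}.

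Conversely, put $y_n=k_{\la_n}*f_n$. Since $k_{\la_n}$ is a probability
density, for each $m\ge0$
\[
 \max_{[0,T]}|y_n^{(m)}|^2\le\max_{[0,T]}|f_n^{(m)}|^2
 \le T\int_0^T|f_n^{(m+1)}|^2\,dt.
\]
The right side is summable in $n$ by Parseval's identity. Hence \eqref{eq:rep}
defines $u\in C^\infty([0,T];L^2(\Om))$. It vanishes near $t=0$, so $\cd u$
belongs to the same space. Now \eqref{eq:lift} holds coefficient by
coefficient, and it shows that $u\in C^\infty([0,T];H^2(\Om))$.
\end{proof}

\section{Explicit controls}\label{sec:control}

The next proposition is the heart of the proof. The vector in it is the state
at time $s$ of the heat equation with boundary value $h$ and initial value $0$.

\begin{prop}\label{prop:heat}
Let $h\in C_0^\infty(\Ga_0)$ and $b_n=(\La h,\ph)$. Then
\[
 \sn(1-e^{-\la_ns})\,b_n\ph\in\RR\qquad\text{for every }s>0.
\]
\end{prop}

\begin{proof}[\bf Proof]
Since $\sum b_n^2<\infty$, uniformly bounded multipliers $m_n$ that converge
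for each $n$ give vectors $\sum m_nb_n\ph$ that converge in $L^2(\Om)$. We use
this in both steps.

\smallskip\noindent{\bf Step 1.}
For every $\rho\in C^\infty[0,T]$,
\begin{equation}\label{eq:reach}
 \sn\Big(\int_0^T\rho\,k_{\la_n}\,dt\Big)b_n\ph\in\RR.
\end{equation}
Indeed, if $\rho\in C_0^\infty(0,T)$, then by \eqref{eq:rep} this is the final
state for $g(x,t)=h(x)\rho(T-t)$. In general, multiply $\rho$ by cutoffs in
$C_0^\infty(0,T)$ that take values in $[0,1]$ and tend to $1$ pointwise. The
multipliers converge and are bounded by $\max|\rho|$.

\smallskip\noindent{\bf Step 2.}
For $N=1,2,\dots$ take
\begin{equation}\label{eq:rho}
 \rho_N(t)=\sj\frac{(-1)^{j-1}}{j!}\,e^{jNs}\,e^{-(jN)^{1/\al}t},\qquad t\ge0.
\end{equation}
This series and all its termwise derivatives converge uniformly on
$[0,\infty)$. Integrating term by term and using \eqref{eq:lap}, we get
\begin{align*}
 \int_0^\infty\rho_N\,k_\la\,dt
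 &=\sj\frac{(-1)^{j-1}}{j!}\,e^{jNs}\frac{\la}{\la+jN}\\
 &=\int_0^\infty\big[1-\exp(-e^{N(s-t)})\big]\,\la e^{-\la t}\,dt.
\end{align*}
The bracket lies in $[0,1]$. As $N\to\infty$ it tends to $1$ for $t<s$ and to
$0$ for $t>s$. So the integral lies in $[0,1]$ and tends to $1-e^{-\la s}$.

The contribution of $t\ge T$ is negligible, uniformly in $\la$. Indeed,
$j^{1/\al}\ge j$ gives
\[
 \Big|\int_T^\infty\rho_N\,k_\la\,dt\Big|\le\sup_{t\ge T}|\rho_N(t)|
 \le\exp\big(e^{Ns-N^{1/\al}T}\big)-1,
\]
which tends to $0$ because $1/\al>1$. Thus the multipliers
$\int_0^T\rho_Nk_{\la_n}\,dt$ are uniformly bounded and tend to
$1-e^{-\la_ns}$. Put $\rho=\rho_N$ in \eqref{eq:reach} and let $N\to\infty$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ac}]
Suppose that $z=\sum z_n\ph\ne0$ is orthogonal to $\RR$. Let $\mu$ be the least
$\la_n$ with $z_n\ne0$. Then $\phi=\sum_{\la_n=\mu}z_n\ph$ is nonzero and
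$L\phi=\mu\phi$.

Take any $h\in C_0^\infty(\Ga_0)$ and put $b_n=(\La h,\ph)$. Then
$\sum|b_nz_n|<\infty$, and Proposition \ref{prop:heat} gives
\[
 \sn b_nz_n\,e^{-\la_ns}=\sn b_nz_n,\qquad s>0.
\]
The left side tends to $0$ as $s\to\infty$, so both sides vanish for all $s$.
Multiply the left side by $e^{\mu s}$ and let $s\to\infty$ again. By dominated
convergence and \eqref{eq:green},
\[
 0=\sum_{\la_n=\mu}b_nz_n=(\La h,\phi)=-\mu^{-1}\langle h,\dn\phi\rangle.
\]
As $h$ is arbitrary, $\dn\phi=0$ on $\Ga_0$, which contradicts (E2). Hence
$\RR=L^2(\Om)$.
\end{proof}

\begin{rem}\label{rem:uc}
Every proof of Theorem \ref{thm:ac} must use or reprove (E2). By
\eqref{eq:green} and \eqref{eq:rep}, an eigenfunction with $\dn\phi=0$ on
$\Ga_0$ would be orthogonal to $\RR$.
\end{rem}

\begin{proof}[\bf Proof of Theorem \ref{thm:var}]
{\bf Step 1.}
Let $Y=L^2(\Ga_0\times(0,T))$ and $Bv_0=(T-t)\dn v|_{\Ga_0}$. By
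Proposition \ref{prop:weak}, $B$ maps $L^2(\Om)$ boundedly into
$L^\infty(0,T;L^2(\Ga_0))\subset Y$. Let $B^*:Y\to L^2(\Om)$ be its adjoint.
By the same proposition, a control $g=(T-t)f$ with
$f\in L^\infty(0,T;L^2(\Ga_0))$ gives a continuous weak solution with
\begin{equation}\label{eq:B}
 u(T)=\tilde u(T)-B^*f.
\end{equation}
All controls in Theorem \ref{thm:ac} have this form. So $B^*$ has dense range
and $B$ is injective. With $Q=I-\pi_E$ and $r=u_1-\tilde u(T)$, the functional
\[
 J_\eps(z)=\tfrac12\|Bz\|_Y^2+\eps\|Qz\|+(z,r)
\]
is therefore continuous and strictly convex.

Since $B$ is bounded below on the finite-dimensional space $E$, there is $M>0$
with $\|z\|\le M(\|Bz\|_Y+\|Qz\|)$ for all $z\in L^2(\Om)$. Choose $f_0\in Y$
with $\|r-B^*f_0\|\le\eps/(2M)$. Then
\[
 J_\eps(z)\ge\tfrac12\|Bz\|_Y^2-\big(\|f_0\|_Y+\tfrac\eps2\big)\|Bz\|_Y
 +\tfrac\eps2\|Qz\|,
\]
which tends to infinity with $\|z\|$. Hence there is a unique minimizer
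$\bar v_0$.

\smallskip\noindent{\bf Step 2.}
Compare $J_\eps(\bar v_0)$ with $J_\eps(\bar v_0\pm\theta z)$, use the triangle
inequality, and let $\theta\downarrow0$. This gives
\[
 |(B^*B\bar v_0+r,z)|\le\eps\|Qz\|,\qquad z\in L^2(\Om).
\]
The control in the theorem corresponds to $f=B\bar v_0$, so
$B^*B\bar v_0+r=u_1-u(T)$ by \eqref{eq:B}. This vector therefore has norm at
most $\eps$ and is orthogonal to $E$.
\end{proof}

\appendix
\section{Weak solution}

Let $g\in L^p(0,T;L^2(\Ga_0))$ with $p>4/\al$, extended by zero to $\Ga$.
Following \cite[Section 4]{F}, we define the weak solution of \eqref{eq:main}
by
\begin{equation}\label{eq:weak}
 u(t)=\tilde u(t)-\sn\frac1{\la_n}\Big(\int_0^tk_{\la_n}(\tau)
 \langle g(t-\tau),\dn\ph\rangle\,d\tau\Big)\ph.
\end{equation}
For $g\in C_0^\infty(\Ga_0\times(0,T))$ this is the solution considered above,
by \eqref{eq:green} and \eqref{eq:rep}.

\begin{prop}\label{prop:weak}
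The operator $D(t):z\mapsto\dn K(t)z|_{\Ga_0}$ from $L^2(\Om)$ to $L^2(\Ga_0)$
has norm at most $Ct^{\al/4-1}$, with $C$ independent of $t>0$. For
$g\in L^p(0,T;L^2(\Ga_0))$ with $p>4/\al$, the function \eqref{eq:weak} belongs
to $C([0,T];L^2(\Om))$ and
\begin{equation}\label{eq:conv}
 u(t)=\tilde u(t)-\int_0^tD(\tau)^*g(t-\tau)\,d\tau.
\end{equation}
\end{prop}

\begin{proof}[\bf Proof]
We have
\[
 k_\la=\la\om_\al-\la\om_\al*k_\la\le\la\om_\al,\qquad
 tk_\la=\al\,k_\la*(1-1*k_\la)\le\al.
\]
The second identity holds because, by \eqref{eq:lap}, both sides have Laplace
transform $\xi\mapsto\al\la\xi^{\al-1}(\la+\xi^\al)^{-2}$. As $K(t)$ multiplies
the $n$-th Fourier coefficient by $k_{\la_n}(t)/\la_n$, it follows that
\[
 \|K(t)z\|\le\om_\al(t)\|z\|,\qquad\|LK(t)z\|\le t^{-1}\|z\|.
\]
Apply the trace inequality $\|f\|_{L^2(\Ga)}^2\le C\|f\|\,\|f\|_{H^1(\Om)}$
\cite[Theorem 1.5.1.10]{G} to the first derivatives of $w\in\DD(L)$. Together
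with $\|w\|_{H^1(\Om)}^2\le C\|w\|\,\|Lw\|$ and (E1), it yields
\[
 \|\dn w\|_{L^2(\Ga)}\le C\|w\|^{1/4}\|Lw\|^{3/4}.
\]
Taking $w=K(t)z$ proves the bound on $D(t)$.

We may assume $p<\infty$. Since $p>4/\al$, the function $t^{\al/4-1}$ lies in
$L^{p/(p-1)}(0,T)$. By H\"older's inequality the integral in \eqref{eq:conv}
converges in $L^2(\Om)$. It is continuous in $t$ because translation is
continuous in $L^p$, with $g$ extended by zero in time. Finally, the right
sides of \eqref{eq:weak} and \eqref{eq:conv} have the same Fourier
coefficients.
\end{proof}

\end{document}
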